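# Scheduling Multi-Tenant Fine-Tuning from Noisy Losses: Exact Cube-Root Regret via Slope-Aware Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge server that personalizes a language model for several tenants must decide, step by step, which adapter to train. Bandit schedulers reward a step by the loss it removes and treat the error in each reward as fresh noise. However, the server measures a noisy *loss*, and the errors in consecutive loss differences cancel. We ask how much regret remains once this is taken into account.

Consider $K$ arbitrary non-increasing convex loss curves, observed in Gaussian noise of variance $\sigma^2$. If each step gains at most $L$, we prove that the minimax regret against the best allocation of $T$ steps is
$$(1+o(1))\,(K-1)\,(24\sigma^2L\ln T)^{1/3}.$$
Independent noise on the gains would force order $\sqrt{KT}$. If instead the losses are nonnegative and initially sum to at most $V$, the cumulative minimax regret vanishes, at the exact rate $2(K-1)(\sigma^2V\ln T/T)^{1/3}$. One scheduler, Slope-UCB, attains both constants knowing only $\sigma$ and $T$. When tenants are replaced at unknown times, a perturbed variant earns a $1-1/e-\varepsilon$ fraction of the clairvoyant gain, less a horizon-free cost per tenant. The ratio is optimal uniformly in $K$, and the cost has optimal order.

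## 1 Introduction

Low-rank adapters let one edge server personalize a shared model for many tenants. Li et al. [2026] cast the resulting scheduling task as a bandit problem. Each GPU-resident slot is an arm, each pull is one training step, and gains decay as an adapter converges. Their scheduler, WCA-UCB, reads two signals: the gain of a step, such as its reduction in training loss, and the mini-batch loss itself.

Their analysis models these signals separately. The gain has conditionally centered noise, and the loss has a constant mean between regime changes. But when gains are read off the training loss, the first signal is the difference sequence of the second. An unusually hard mini-batch lowers one measured gain and raises the next by the same amount.

This leads to our question: *how well can updates be scheduled when the noise is on the loss rather than on the gain?* With independent gain noise, $h$ steps estimate a gain to accuracy $h^{-1/2}$. With loss noise, a windowed mean of the gains has accuracy $h^{-1}$, and a fitted slope has accuracy $h^{-3/2}$. The last sequence is summable. The main remaining cost is that of making sure a useful adapter is not abandoned by mistake.

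We propose **Slope-UCB**, which ranks slots by optimistic slope estimates over all window lengths. It needs no reward gap, saturation margin, or positive adaptation cost.

Our contributions are: (1) a loss-feedback formulation of converging bandits; (2) a regret bound for Slope-UCB that adapts to the total attainable gain; (3) a lower bound with the same leading constant; and (4) an extension to tenant replacement, with the best possible ratio and order of additive cost.

## 2 Related Work

**Bandits with decaying rewards.** Between replacements, the slots form a rested rotting bandit. Without noise, its minimax regret is $\Theta(KL)$ [Heidari et al., 2016]. With fresh noise on each reward it is $\tilde\Theta(\sigma\sqrt{KT})$ for large $T$ [Seznec et al., 2019, 2020]. We borrow from Seznec et al. the minimum over window lengths and the comparison of over-pulled and under-pulled arms. Li et al. [2026] state a logarithmic bound against a segment-average oracle under gap and separation conditions, and leave the general zero-cost case aside. Our feedback differs from all of these, which is what permits a gap-free, sublogarithmic rate.

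**Slopes of noisy curves.** Matiisen et al. [2017] select training tasks by regression slopes of learning curves, without a regret analysis. Cube roots of logarithms are known in two parametric problems. Cao et al. [2018] detect a linear departure of slope $c$ from a known constant mean with delay about $(6\sigma^2\ln\gamma/c^2)^{1/3}$, where $\gamma$ is the mean time to false alarm. They also warn against differencing the signal. Amichay and Mansour [2025] obtain gap-dependent $(\ln T)^{1/3}$ bounds for linearly rising rewards. There the reward is the level of the curve, and the minimax regret is $\tilde\Theta(K^{3/5}T^{4/5})$. We know of no earlier minimax result in which levels are observed and increments are earned. Our scale-dependent confidence levels follow Dümbgen and Spokoiny [2001] and Audibert and Bubeck [2009].

**Online matching.** For tenant replacement we use the perturbed greedy rule of Aggarwal et al. [2011], with one seed per resource as in Albers and Schubert [2021] and Udwani [2021]. We adapt the analysis of Devanur et al. [2013] and the hard instance of Karp et al. [1990]. Devanur and Jain [2012] treat known concave returns. The ratio $1-1/e$ comes from this literature. What we add is the cost of learning the returns from noisy losses.

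## 3 Preliminaries & Problem Formulation

### 3.1 System Abstraction: Slots and Loss Curves

A server has $K\ge2$ slots and performs one update in each of $T$ rounds. Until Theorem 3, each slot keeps its tenant throughout. Let $\ell_i(n)$ be the loss of adapter $i$ after $n$ of its own updates. Its $n$-th update has gain
$$g_i(n)=\ell_i(n-1)-\ell_i(n).$$

### 3.2 Bandit Formulation

**Assumption 1** (Converging curves). *The curves are fixed and unknown, and $g_i(1)\ge\dots\ge g_i(T)\ge0$.*

**Assumption 2** (Loss feedback). *The $n$-th update of adapter $i$ reveals only $z_i(n-1)$, where $z_i(k)=\ell_i(k)+\sigma\xi_i(k)$. The $\xi_i(k)$ are independent standard normal variables, and $\sigma>0$ is known.*

The scheduler thus sees the mini-batch loss that the training step computes anyway.

**Regret.** If adapter $i$ receives $N_i$ updates, the total gain is $G=\sum_i\sum_{n\le N_i}g_i(n)$. Let $\mathrm{OPT}$ be the largest total gain of any schedule. The regret
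$$R(T)=\mathrm{OPT}-\mathbb E G$$
equals the expected excess in the sum of the final losses.

**Remark 1** (Adaptation cost). A cost $\lambda_{\rm cost}\ge0$ per update cancels from the regret. If idling is allowed, the scheduler can simulate it as an extra slot with constant gain $\lambda_{\rm cost}$. Theorem 1 then applies to the enlarged instance.

## 4 Methodology

We omit the slot index when discussing one curve, and write $x_+=\max\{x,0\}$.

### 4.1 Windowed slope estimates

A *window* is a pair $(p,h)$ with $1\le h\le p\le T-2$. Put $P_h=h(h+1)(h+2)$. The least-squares rate of decrease of $z(p-h),\dots,z(p)$ is
$$A(p,h)=\sum_{k=0}^h a_k\,z(p-k),\qquad a_k=\frac{12k-6h}{P_h}.\tag{1}$$
Let $H$ be the largest power of two not exceeding $h$, and define
$$s_h=\sigma\sqrt{12/h^3},\quad \lambda_h=1+\ln(T/H),\quad u_h=\sqrt{2\lambda_h}+33,\quad m_h=\lceil5\lambda_h\rceil.$$

### 4.2 Confirming saturation by extrapolation

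A long run of good updates contains many windows, and any of them may look flat by chance. Guarding against this by a union bound would require a bonus about $\sqrt2$ times larger. We instead require a second estimate to agree.

Let $b=m_hh$. If $p\ge h+2b$, define $B(p,h)$ by replacing each $z(p-k)$ with $k>h/2$ in (1) by
$$\hat z_k=\frac1b\sum_{j=h+1}^{h+b}\Big[z(p-j)-\frac{j-k}{b}\big(z(p-j-b)-z(p-j)\big)\Big].\tag{2}$$
That is, the older half of the window is extrapolated from earlier data. If $p<h+2b$, set $B(p,h)=A(p,h)$.

The index of an adapter's $n$-th update is
$$U(n)=\min_{(p,h):\,p\le n-2}\big(\max\{A(p,h),B(p,h)\}+u_hs_h\big)_+,\tag{3}$$
where an empty minimum is $+\infty$. It is computable before that update and non-increasing in $n$.

**Algorithmic overview.** In each round, Slope-UCB trains the slot whose next update has the largest index. Appendix A gives pseudocode.

### 4.3 Handling tenant replacement

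Suppose that tenants can be replaced and that gains are at most a known $L>0$. Fix $\varepsilon\in(0,1/2)$ and put
$$r_L=\max\{L,(\sigma^2L)^{1/3}\},\qquad h_L=r_L/L,\qquad u'_p=24+\sqrt{2\ln\frac{16p^2}{\varepsilon h_L^2}}\quad(p\ge h_L).$$
The index becomes
$$U'(n)=\min\Big\{L,\ \min_{h_L\le h\le p\le n-2}\big(A(p,h)+u'_ps_h\big)_+\Big\}.\tag{4}$$
Each arriving tenant $i$ draws an independent seed $\omega_i$, uniform on $[0,1]$. *Perturbed Slope-UCB* trains the resident whose next update has the largest score $(1-e^{\omega_i-1})U'_i(n)$. Ties are broken by a fixed order on tenants. This variant does not need to know $T$.

## 5 Theoretical Analysis

For a bound $V>0$ on the attainable gain, define
$$v=\frac VT,\qquad \Lambda=\frac13\ln\frac{TV^2}{\sigma^2},\qquad \Phi=(24\sigma^2v\Lambda)^{1/3}.$$
Throughout, $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Their values may change between occurrences.

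**Theorem 1** (Regret of Slope-UCB). *Suppose Assumptions 1–2 hold, $\mathrm{OPT}\le V$, $\Lambda\ge2\ln K$, and $v^2\le\sigma^2\Lambda$. Then*
$$R(T)\le(K-1)\big[(1+C\Lambda^{-1/4})\,\Phi+2v\big].\tag{5}$$

The first term is the cost of recognizing saturation through noise. The second is the cost of the two-step delay in observing a gain. The algorithm does not know $V$, and knowing it would not improve the leading term.

**Theorem 2** (Matching lower bound). *Let the parameters vary so that $\Lambda\to\infty$, $\ln K=o(\Lambda)$, and $v^2=o(\sigma^2\Lambda)$. For every policy, possibly randomized and knowing all parameters, some instance satisfying Assumptions 1–2 has*
$$R(T)\ge(1-o(1))(K-1)\Phi.$$
*The instance has nonnegative losses, $\sum_i\ell_i(0)\le V$, and all gains at most $v$.*

Under these conditions $v=o(\Phi)$, so the two bounds agree to first order.

**Tenant replacement.** Now let $M$ tenants pass through the slots, each resident for one interval and each with its own curve. The residency schedule is fixed in advance, but the scheduler learns of a replacement only when it happens. Here $\mathrm{OPT}$ is the best total gain given all curves and the whole schedule.

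**Theorem 3** (Cost of noise under replacement). *Suppose Assumptions 1–2 hold for every tenant and all gains are at most $L$.*

*(i) Perturbed Slope-UCB satisfies*
$$\mathbb EG\ge(1-1/e-3\varepsilon)\,\mathrm{OPT}-C_\varepsilon Mr_L.$$

*(ii) For each $\alpha>1-1/e$ there is a $K$ such that every policy has $\mathbb EG\le\alpha\,\mathrm{OPT}-\Omega(LT)$ on instances with $M<2K$ and arbitrarily large $T$.*

*(iii) For $K\ge4$, every policy has $\mathbb EG\le\mathrm{OPT}/2-Mr_L/120$ on instances with arbitrarily large $M$.*

**Proof outline.** Complete proofs are in Appendix B. Two facts give the constant 24. First, where a curve is nearly straight, $B$ has about the same mean as $A$ and half its variance, which pays for the union bound over positions. Monotonicity of the gains limits the number of other positions that matter (Lemma 3). Second, a deterministic inequality bounds the total loss from over-training in terms of the fitted slopes, with no loss in the constant (Lemma 4).

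## 6 Performance in Two Regimes

**Corollary 1.** *Fix $K$ and $\sigma$, and let $T\to\infty$.*

*(a) Over curves with gains at most a fixed $L$, the minimax regret is $(1+o(1))(K-1)(24\sigma^2L\ln T)^{1/3}$.*

*(b) Over nonnegative curves with $\sum_i\ell_i(0)\le V$ for a fixed $V$, it is $(2+o(1))(K-1)(\sigma^2V\ln T/T)^{1/3}$.*

*Slope-UCB attains both.*

*Proof.* In (a), take $V=LT$, so that $\Lambda\sim\ln T$. In (b), $\Lambda\sim\frac13\ln T$. Each class has $\mathrm{OPT}\le V$ and contains the instances of Theorem 2. □

Table 1: Minimax regret for non-increasing gains in $[0,L]$ and large $T$.

| Feedback | Regret | Source |
|---|---|---|
| Exact gains | $\Theta(KL)$ | Heidari et al. [2016] |
| Gains plus independent noise | $\tilde\Theta(\sigma\sqrt{KT})$ | Seznec et al. [2019] |
| **Losses plus independent noise** | $\sim(K-1)(24\sigma^2L\ln T)^{1/3}$ | Corollary 1(a) |

## 7 Limitations

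We model measurement noise around a fixed convex curve. Randomness in the optimization path itself need not cancel and is not covered. The upper bounds use Gaussian noise of known variance. The additive constants in the bonuses are conservative and the relative error in (5) decays slowly, so the leading term is not a prediction for short runs. Theorem 3 covers observed replacements but not silent drift. It does not determine the best ratio for a fixed $K$ or the best dependence on $\varepsilon$. We report no experiments.

## 8 Conclusion

When training gains are measured as differences of noisy losses, the minimax scheduling regret grows like $(\ln T)^{1/3}$ instead of $\sqrt T$, and it vanishes for bounded losses. One slope-based index attains the exact constant in both cases. Under tenant replacement, ratios arbitrarily close to $1-1/e$ remain attainable at a constant cost per tenant. A natural next step is to combine measurement noise with noise in the optimization path.

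# A Detailed Pseudocode

**Algorithm 1:** Slope-UCB. **Input:** $K,T,\sigma$.

1. Set $n_i\leftarrow0$ and $U_i\leftarrow+\infty$ for every slot $i$.
2. For $t=1,\dots,T$:
   - Choose $i\in\arg\max_jU_j$ and set $p\leftarrow n_i$.
   - Train slot $i$ once, record its mini-batch loss as $z_i(p)$, and increment $n_i$.
   - For $h=1,\dots,p$, set $U_i\leftarrow\min\{U_i,(\max\{A_i(p,h),B_i(p,h)\}+u_hs_h)_+\}$.

# B Technical Proofs

We draw all noise variables in advance. Every index is then defined whether or not its update is executed, and it does not depend on the schedule.

### B.1 Preliminaries on Window Statistics

Write $\bar A=\mathbb EA$ and $\bar B=\mathbb EB$. The weights
$$w_{h,s}=6s(h+1-s)/P_h,\qquad 1\le s\le h,$$
are positive and sum to one.

**Lemma 1** (Means and variances). *Every window satisfies*
$$\bar B\le\bar A=\sum_{s=1}^hw_{h,s}\,g(p+1-s),\qquad \operatorname{Var}A\le s_h^2,\qquad \operatorname{Var}B\le s_h^2.$$
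*If $p\ge h+2b$, then with $\Gamma=g(p-h-2b+1)-g(p)$,*
$$\bar B\ge\bar A-3m_h\Gamma,\qquad \operatorname{Var}B\le(1+1/\lambda_h)\,s_h^2/2.$$

*Proof.* Direct summation gives $\sum_ka_k=0$, $\sum_{k\ge s}a_k=w_{h,s}$, and $\sum_ka_k^2=12/P_h$. Since $\ell(p-k)=\ell(p)+\sum_{s=1}^kg(p+1-s)$, the claims about $A$ follow. It remains to treat $B$ when $p\ge h+2b$. Put
$$a_+=\sum_{k>h/2}a_k\le\frac{6((h+1)/2)^2}{P_h}\le\frac3{2h}.$$

The $j$-th bracket in (2) has mean $\ell(p-k)-(j-k)(\gamma-\gamma')$. Here $\gamma$ is the average of $g(p-j-b+1),\dots,g(p-j)$, and $\gamma'$ is the average of $g(p-j+1),\dots,g(p-k)$. We have $0\le\gamma-\gamma'\le\Gamma$ and $0<j-k\le2b$. Hence $0\le\bar A-\bar B\le2ba_+\Gamma\le3m_h\Gamma$.

By symmetry, the retained terms $k\le h/2$ have variance at most $s_h^2/2$. The extrapolated terms use two further blocks of $b$ observations, with coefficients bounded in absolute value by $3a_+/b$ and $2a_+/b$. Their variance is at most
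$$\frac{13\sigma^2a_+^2}{b}\le\frac5{m_h}\cdot\frac{s_h^2}2\le\frac{s_h^2}{2\lambda_h}.$$
Since $\lambda_h\ge1$, both variance claims follow. □

### B.2 High-Probability Concentration Events

For a power of two $H$ and an integer $q\ge1$, the *cell* $(H,q)$ consists of the windows with $H\le h<2H$ and $qH\le p<(q+1)H$. On a cell, $\lambda_h,m_h,u_h$ take constant values $\lambda,m,u$, and $s_h\le s_H\le3s_h$. Define
$$X=(\bar A-A)/s_h,\qquad Y=(\bar B-B)/s_h.$$

We use the Borell–TIS inequality [Boucheron et al., 2013, Theorem 5.8]. It states that the maximum of a finite centered Gaussian family with variances at most $\varsigma^2$ exceeds its expectation by more than $\tau\ge0$ with probability at most $e^{-\tau^2/(2\varsigma^2)}$.

**Lemma 2** (Concentration on a cell). *For maxima over one cell and $\tau\ge0$,*
$$\mathbb P(\max X>24+\tau)\le e^{-\tau^2/2},$$
*and likewise for $-X$. If $q\ge4m+2$, then*
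$$\mathbb P(\max Y>24+\tau)\le e^{-\tau^2/(1+1/\lambda)}.$$

*Proof.* By Lemma 1 and Borell–TIS, it suffices to bound the expected maxima by 24. Note that $q\ge4m+2$ implies $p\ge h+2b$ throughout the cell.

Consider coefficient sequences supported in a common interval of $N$ indices, each with total variation at most $\Delta$, counting the jumps from and to zero. Summation by parts bounds $|\sum_kc_k\xi(k)|$ by $\Delta$ times the largest absolute partial sum of $\xi$ on that interval. By Doob's $L^2$ inequality, the expected maximum over the sequences is at most $2\Delta\sqrt N$.

For $\pm X$ we have $|a_k|\le6/h^2$, so we may take $\Delta=24/\sqrt{12H}$ and $N=3H$. This gives 24.

For $Y$, the retained half has half this variation and contributes at most 12. On each extrapolation block the coefficients are monotone and of one sign, so the two blocks have total variation at most $10a_+/b$ before normalization. We may therefore take $\Delta=15/(m\sqrt{12H})$ and $N=(4m+3)H\le5mH$. As $m\ge5$, this part contributes less than 9. □

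### B.3 Regret from Abandoning a Slot Early

**Lemma 3** (Underestimation). *For every $n\le T$,*
$$\mathbb E\,(g(n)-U(n))_+\le C(\sigma^2g(n))^{1/3}/T.$$

*Proof.* Fix $H$ and $\tau\ge0$. Say that a cell $(H,q)$ *fails* if it contains a window with $p\le n-2$ and
$$\max\{A,B\}+us_h<g(n)-\tau s_H.$$
We need only consider cells with $qH\le n-2$, of which there are at most $T/H$.

The *span* of such a cell is the set of integers $k\in[1,n]$ with $(q-4m-2)H\le k<(q+1)H$. It contains the index of every gain that enters $\bar A$ or $\bar B$ for these windows. Each integer lies in at most $4m+3$ spans. For $k\le n$, put
$$\nu(k)=\lfloor m(g(k)-g(n))/s_H\rfloor,$$
which is nonnegative and non-increasing. Call a cell *straight* if $q\ge4m+2$ and $\nu$ is constant on its span.

*Straight cells.* Here $\Gamma\le s_H/m$, so $\bar B\ge g(n)-3s_H\ge g(n)-9s_h$. Failure requires $Y>24+\sqrt{2\lambda}+\tau$ for some window. By Lemma 2, this has probability at most
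$$\exp\Big(-\frac{(\sqrt{2\lambda}+\tau)^2}{1+1/\lambda}\Big)\le e^{2-2\lambda-\tau}=(H/T)^2e^{-\tau}.$$
The straight cells together contribute at most $(H/T)e^{-\tau}$.

*Other cells.* Label each remaining cell by the minimum $j$ of $\nu$ on its span. Either $q<4m+2$, or the span contains the last $k$ with $\nu(k)>j$. So at most $8m+4$ cells have label $j$. In such a cell $\bar A\ge g(n)+js_H/m$, and failure requires $X>u+\tau+j/m$ for some window. By Lemma 2, these cells together contribute at most
$$(8m+4)\sum_{j\ge0}e^{-\lambda-\sqrt{2\lambda}-\tau-j/m}\le(8m+4)(m+1)e^{-\sqrt{2\lambda}}\,e^{-\lambda-\tau}\le C\frac HTe^{-\tau}.$$
The last step uses $m\le6\lambda$.

Thus some cell of scale $H$ fails with probability at most $C(H/T)e^{-\tau}$. Since $U(n)\ge0$, summing over scales and integrating the tail gives
$$\mathbb E(g(n)-U(n))_+\le\frac CT\sum_H H\min\{g(n),s_H\}.$$
If $g(n)=0$, we are done. Otherwise, split the sum at $H=(\sigma/g(n))^{2/3}$. Each part is bounded by a geometric series of sum at most $C(\sigma^2g(n))^{1/3}$. □

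### B.4 Regret from Training a Slot Too Long

**Lemma 4** (Slopes control the total shortfall). *Let $y,\theta>0$. If $y-\bar A(p,h)\le\theta s_h$ for all $h\le p$, then*
$$\sum_{n\le p}(y-g(n))_+\le(12\sigma^2y\theta^2)^{1/3}.$$

*Proof.* Let $h_0=(12\sigma^2\theta^2/y^2)^{1/3}$, so that the claimed bound is $yh_0$. Let $J$ be the number of $n\le p$ with $g(n)<y$. If $J\le h_0$, the claim follows from $g\ge0$. Assume $J>h_0$.

Put $D_s=y-g(p+1-s)$ for $s\le J$. This sequence is non-increasing, and its sum is the quantity to be bounded. For $h\le J$, the hypothesis and $D_s\le y$ give
$$F_h:=\sum_{s\le h}w_{h,s}D_s\le y\min\{1,(h_0/h)^{3/2}\}.$$
Induction on $J$ shows that
$$\frac13\sum_{h=s}^Jw_{h,s}=\frac{(J+1-s)(J+2-s)}{(J+1)(J+2)}=1-\eta_s,\qquad \eta_s:=\frac{s(2J+3-s)}{(J+1)(J+2)}.$$
Summing over $s$ gives $\sum_s\eta_s=2J/3$.

The ratio $\eta_s/w_{J,s}$ is proportional to $(2J+3-s)/(J+1-s)$, which increases in $s$. Chebyshev's sum inequality under the weights $w_{J,s}$ therefore gives $\sum_s\eta_sD_s\le(2J/3)F_J$. Bounding $\sum_hF_h$ by an integral, we obtain
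$$\sum_{s\le J}D_s\le\frac13\sum_{h\le J}F_h+\frac{2J}3F_J\le\frac y3\Big(3h_0-\frac{2h_0^{3/2}}{\sqrt J}\Big)+\frac{2yh_0^{3/2}}{3\sqrt J}=yh_0.\qquad\square$$

Define the *waste at level* $y\ge0$ by
$$W(y)=\sum_{n\le T:\ U(n)\ge y}(y-g(n))_+.$$

**Lemma 5** (Waste). *Let $\bar y>0$, and let $\bar u\ge1$ satisfy $\bar u\ge u_h$ for all window lengths $h\ge(\sigma/\bar y)^{2/3}$. For fixed $y\in[0,\bar y]$ and $\tau\ge0$,*
$$\mathbb P\Big(W(y)>2y+\big(12\sigma^2y(\bar u+\tau)^2\big)^{1/3}\Big)\le e^{-\tau^2/2}.$$

*Proof.* As $W(0)=0$, assume $y>0$. Let $p\le T-2$ be the first index at which $\sum_{n\le p}(y-g(n))_+$ exceeds the cube-root term. If there is none, the bound on $W(y)$ holds surely.

Otherwise, Lemma 4 provides a deterministic $h\le p$ with $\bar A(p,h)+(\bar u+\tau)s_h<y$. Since $\bar A\ge0$, we have $s_h<y$, and therefore $u_h\le\bar u$. By Lemma 1, each of $A(p,h)$ and $B(p,h)$ exceeds $\bar A(p,h)+\tau s_h$ with probability at most $\frac12e^{-\tau^2/2}$.

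If neither does, then $U(n)<y$ for all $n\ge p+2$. The terms $n<p$ of $W(y)$ sum to at most the cube-root term, and the terms $n=p,p+1$ add at most $2y$. □

### B.5 Completion of the Proof of Theorem 1

Put $r=(\sigma^2v)^{1/3}$. Then
$$V=re^\Lambda,\qquad \Phi=(24\Lambda)^{1/3}r,\qquad v\le\Lambda^{1/3}r.$$
Since $R(T)\le V$, we may assume that $\Lambda$ exceeds any fixed constant, by enlarging $C$. Set
$$\epsilon=\Lambda^{-1/4}\le\tfrac12,\quad \bar y=(1+\epsilon)v,\quad \bar u=\sqrt{2\Lambda+6}+33,\quad \rho=(12\sigma^2\bar y\bar u^2)^{1/3}.$$
Then $\rho\le(1+C\epsilon)\Phi$. For $h\ge(\sigma/\bar y)^{2/3}$ we have $T/H\le4e^\Lambda$, so $\lambda_h\le\Lambda+3$ and Lemma 5 applies.

**The optimal updates.** Fix an optimal allocation. It takes the $T$ largest gains, and we let $x^*\le v$ be the smallest of them. Let $\Pi$ be the sum of $(g_i(n)-U_i(n))_+$ over its $T$ updates. Lemma 3 and Jensen's inequality give
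$$\mathbb E\Pi\le Cr.\tag{6}$$

**A grid of levels.** Let $\delta=r/T$. Let $\mathcal Y$ consist of $0$, $\bar y$, and all points $x^*\pm\delta(1+\epsilon)^j$, for integers $j\ge0$, that lie in $[0,\bar y]$. Since $v/\delta=e^\Lambda$, we have $|\mathcal Y|\le C\Lambda^{5/4}$. For $x\in[0,\bar y]$, the largest grid point $y\le x$ satisfies
$$x-y\le2\delta+\epsilon|x-x^*|.\tag{7}$$

Let $Z_i$ be the smallest $\tau\ge0$ such that $W_i(y)\le2\bar y+\rho(1+\tau/\bar u)$ for all $y\in\mathcal Y$. Lemma 5 gives $\mathbb P(Z_i>\tau)\le|\mathcal Y|e^{-\tau^2/2}$. Hence
$$\mathbb EZ_i\le C\sqrt{\ln|\mathcal Y|}\le C\epsilon\bar u.\tag{8}$$

**The final index.** Let $x$ be the index of the update chosen in round $T$. Indices never increase. So every executed update has index at least $x$, and every unexecuted update has index at most $x$.

*Case $x>\bar y$.* All $T$ executed updates count toward the waste at level $\bar y$. Therefore
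$$\sum_iW_i(\bar y)\ge T\bar y-V=\epsilon V.$$
Some slot then has $W_i(\bar y)\ge\epsilon V/K\ge\epsilon re^{\Lambda/2}$, which forces $Z_i>\Lambda$ for large $\Lambda$. This case contributes at most $VK|\mathcal Y|e^{-\Lambda^2/2}\le r$ to the regret.

*Case $x\le\bar y$.* Call an update *missed* if it is optimal but unexecuted, and *surplus* if it is executed but not optimal. Both sets have the same size $d\le T$. Missed gains are at least $x^*$, and surplus gains are at most $x^*$. Thus
$$\mathrm{OPT}-G=\sum_{\rm missed}(g-x)+Q\le\Pi+Q,\qquad Q:=\sum_{\rm surplus}(x-g).$$
If $x\ge x^*$, then $d(x-x^*)\le Q$. Otherwise $d(x^*-x)\le\sum_{\rm missed}(g-x)\le\Pi$.

No slot has both missed and surplus updates, so at most $K-1$ slots have surplus updates. Take $y$ as in (7). Every surplus update has index at least $y$, and so
$$Q=\sum_{\rm surplus}(y-g)+d(x-y)\le Q_0+\epsilon\max\{Q,\Pi\},$$
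where
$$Q_0=(K-1)(2\bar y+\rho)+\frac{\rho}{\bar u}\sum_iZ_i+2r.$$
It follows that $Q\le\max\{\Pi,Q_0/(1-\epsilon)\}$, and hence $\mathrm{OPT}-G\le2\Pi+Q_0/(1-\epsilon)$.

Take expectations using (6), (8), and $K\le2(K-1)$, and add the first case. Since $r\le\epsilon\Phi$ and $v\le\Phi$, this yields (5). □

### B.6 Proof of Theorem 2

We use the change-of-measure method of Lai and Robbins [1985]. Fix $\epsilon\in(0,1)$ and put
$$\mu=(1-\epsilon)v,\quad \beta=\frac{\epsilon V}{2K},\quad d=\lfloor(1-\epsilon)\Phi/v\rfloor,\quad n_0=\lfloor\beta/v\rfloor.$$
The hypotheses give $d\to\infty$ and $K^2\Phi/V=e^{-(1-o(1))\Lambda}$. In particular, $vd=o(\beta)$.

In the base instance, $\ell_1(n)=\mu(T-n)$ and all other curves are constantly $\beta$. Alternative $j\ge2$ changes only curve $j$, to
$$\ell_j(n)=\big(\beta+v(\tfrac{d-1}2-n)\big)_+.$$
Eventually all these instances have the properties stated in the theorem. Denote their laws by $\mathbb P_0$ and $\mathbb P_j$.

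Let $E_j=\{N_j\le d\}$. Under alternative $j$, we have $\mathrm{OPT}\ge vn_0+\mu(T-n_0)$. On $E_j$ the policy gains at most $vd+\mu(T-d)$. The difference is $\epsilon v(n_0-d)$, which is eventually at least $\epsilon^2V/(4K)$. If some alternative has regret above $K\Phi$, we are done. Otherwise, uniformly in $j$,
$$\mathbb P_j(E_j)\le\frac{4K^2\Phi}{\epsilon^2V}=e^{-(1-o(1))\Lambda}.$$

The event $E_j$ is determined by the policy's randomness, the other slots' observations, and $z_j(0),\dots,z_j(d-1)$. Let $\mathcal L$ be the log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_j$ for these variables. Under $\mathbb P_0$ it is normal with mean $\kappa$ and variance $2\kappa$, where
$$\kappa=\frac{v^2}{2\sigma^2}\sum_{n=0}^{d-1}\Big(\frac{d-1}2-n\Big)^2=\frac{v^2d(d^2-1)}{24\sigma^2}\le(1-\epsilon)^3\Lambda.$$
Consequently,
$$\mathbb P_0(E_j)\le e^{(1-\epsilon)\Lambda}\,\mathbb P_j(E_j)+\mathbb P_0\big(\mathcal L>(1-\epsilon)\Lambda\big)=o(1).$$
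The regret on the base instance is therefore
$$\mu\sum_{j\ge2}\mathbb E_0N_j\ge(1-o(1))(1-\epsilon)^2(K-1)\Phi.$$
Since $\epsilon$ was arbitrary, the theorem follows. □

### B.7 Proof of Theorem 3

**Step 1: The indices are usually optimistic.** Fix a tenant. Windows with $h\ge h_L$ lie in cells with $H>h_L/2$. By Lemma 2, the probability that some such window has $X>u'_p+\tau$ is at most
$$e^{-\tau^2/2}\sum_{H>h_L/2}\ \sum_{q\ge1}\frac{\varepsilon h_L^2}{16q^2H^2}\le\varepsilon e^{-\tau^2/2}.$$
The same bound holds for $-X$. Taking $\tau=0$ shows that, with probability at least $1-\varepsilon$, we have $U'(n)\ge g(n)$ for all $n$. Hence
$$\mathbb EU'(n)\ge(1-\varepsilon)g(n).\tag{9}$$
Let $Z$ be the maximum of $(|X|-u'_p)_+$ over these windows, or zero if there are none. Integrating the tails gives $\mathbb EZ\le3$.

**Step 2: Executed indices do not greatly exceed gains.** Suppose the tenant receives $N$ updates, and let $S=\sum_{n\le N}U'(n)$. For $0<y\le L$, the executed updates with index at least $y$ form a prefix of length $N_y\le S/y$. Put
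$$W'(y)=\sum_{n\le N_y}(y-g(n))_+.$$

If $N_y\le2$, then $W'(y)\le2y$. Otherwise let $p=N_y-2$. For $h_L\le h\le p$, the inequality $U'(N_y)\ge y$ gives $y-\bar A(p,h)\le(2u'_p+Z)s_h$. For $h<h_L$, we have $y-\bar A(p,h)\le L\le s_h$. Lemma 4 therefore applies with $\theta=C_\varepsilon(1+Z+(p/h_L)^{1/4})$, and the last two updates add at most $2y$. Since $p/h_L\le(S/r_L)(L/y)$, in both cases
$$W'(y)\le C_\varepsilon r_L\,(y/L)^{1/6}\big(1+Z+(S/r_L)^{1/6}\big).$$

For $w>g\ge0$,
$$w-g\le\varepsilon w+\frac{(w-g)^2}{4\varepsilon w}\le\varepsilon w+\frac1{2\varepsilon}\int_0^w(y-g)_+\frac{dy}y.$$
The outer inequality also holds when $0\le w\le g$. Apply it with $w=U'(n)$ and $g=g(n)$, sum over $n\le N$, and use Young's inequality:
$$S-\sum_{n\le N}g(n)\le\varepsilon S+\frac1{2\varepsilon}\int_0^LW'(y)\frac{dy}y\le2\varepsilon S+C_\varepsilon r_L(1+Z).$$
Summing over tenants gives
$$\mathbb EG\ge(1-2\varepsilon)\,\mathbb E\sum_iS_i-C_\varepsilon Mr_L.\tag{10}$$

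**Step 3: Perturbed greedy on the indices.** Fix an optimal schedule, giving $N_i^*$ updates to tenant $i$. Condition on all noise variables and write $\phi(\omega)=e^{\omega-1}$. Regard each update $(i,n)$ as an item of score $(1-\phi(\omega_i))U'_i(n)$. Order items by decreasing score, then by tenant, then by $n$. The algorithm always takes the first unused item of a resident tenant. If $\pi_t$ is the score taken in round $t$, then
$$\sum_iS_i=\sum_t\pi_t+\sum_i\phi(\omega_i)\sum_{n\le N_i}U'_i(n).\tag{11}$$

Fix $i$ and all other seeds. Consider a reference run with tenant $i$ deleted, and let $\pi_t^0$ be its scores. After each round, the items of other tenants used in the actual run are a subset of those used in the reference run. This holds by induction. If the actual run takes such an item that the reference run has not used, then it is first in a superset of the reference run's available items, so the reference run takes it too. In particular, $\pi_t\ge\pi_t^0$.

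List the rounds in which the optimum trains $i$ as $t_1,\dots,t_{N_i^*}$, in non-decreasing order of $\pi^0$. We claim that
$$c:=(1-\phi(\omega_i))U'_i(n)>\pi^0_{t_n}\quad\Longrightarrow\quad N_i\ge n.$$
Otherwise item $(i,n)$ is never used, so $\pi_t\ge c>\pi_t^0$ in rounds $t_1,\dots,t_n$. The actual run then takes at least $n$ more items of score at least $c$ than the reference run. This contradicts the subset property, because fewer than $n$ of its items belong to $i$.

Put $w=U'_i(n)$. We next show that
$$\mathbb E_{\omega_i}\big[\pi_{t_n}+\phi(\omega_i)\,w\,\mathbf 1\{N_i\ge n\}\big]\ge(1-1/e)w.\tag{12}$$
This is immediate if $\pi^0_{t_n}\ge(1-1/e)w$. Otherwise $\pi^0_{t_n}=(1-\phi(\omega^\circ))w$ for some $\omega^\circ\in(0,1]$. By the claim, the left side of (12) is then at least
$$(1-\phi(\omega^\circ))w+w\int_0^{\omega^\circ}\phi=(1-1/e)w.$$

Sum (12) over $n\le N_i^*$, average over the other seeds, and sum over $i$. Each round occurs once, so (11) and (9) give
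$$\mathbb E\sum_iS_i\ge(1-1/e)(1-\varepsilon)\,\mathrm{OPT}.$$
Together with (10), this proves (i).

**Proof of (ii).** Start with $K$ tenants whose curve is $L(d-n)_+$, and run $K$ phases of $d$ rounds. After each phase but the last, replace a uniformly random surviving original tenant by one with a constant curve. Then $M=2K-1$ and $\mathrm{OPT}=KdL=LT$.

Number the original tenants in order of departure, with the final survivor last. During phase $k\le j$, tenant $j$ is uniform among the $K-k+1$ survivors, given the history. It thus receives at most $d\sum_{k\le j}1/(K-k+1)$ updates in expectation. Averaged over the instance,
$$\frac{\mathbb EG}{\mathrm{OPT}}\le\frac1K\sum_{j=1}^K\min\Big\{1,\sum_{k\le j}\frac1{K-k+1}\Big\}.$$
As $K\to\infty$, the right side tends to $\int_0^1\min\{1,-\ln(1-x)\}\,dx=1-1/e$. Choose $K$ so that it is below $\alpha$, and let $d$ grow.

**Proof of (iii).** Let $d=\lceil(\sigma/(4L))^{2/3}\rceil$, and run $J\ge K$ epochs of $d$ rounds. In each epoch, four slots receive fresh tenants. One of them, chosen uniformly and independently, has curve $L(d-n)_+$. The other three have the constant curve $Ld$. Any remaining slots hold permanent tenants with constant curves. Then $\mathrm{OPT}=JdL$, $M\le5J$, and $dL\ge r_L/3$.

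The Kullback–Leibler divergence between the first $d$ observations of the two kinds of fresh tenant is at most $L^2(d-1)^3/(2\sigma^2)\le1/32$. Compare an epoch with one in which all four curves are constant. By Pinsker's inequality, the probability of selecting any given slot in any given round changes by at most $1/8$. So the improving tenant is selected with probability at most $1/4+1/8$. Averaged over the instance,
$$\mathbb EG\le\tfrac38JdL=\frac{\mathrm{OPT}}2-\frac{JdL}8\le\frac{\mathrm{OPT}}2-\frac{Mr_L}{120}.$$

In both (ii) and (iii), some fixed instance is at least as bad as the average. This completes the proof. □
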